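# MINIMAX ESTIMATION OF ELLIPTICAL LOCATION VECTORS UNDER ALL QUADRATIC LOSSES AT ONCE

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from a $p$-variate density $f((x-\theta)^t\Sigma^{-1}(x-\theta))$ with finite variance, where $f$ and $\Sigma$ are known and $p\ge 3$. Suppose $f$ is bounded or completely monotonic. Then an estimator whose mean squared error matrix is smaller than that of Pitman's estimator at every $\theta$ exists if and only if $n\ge2$ and the density is not normal. Such an estimator is minimax for all quadratic losses simultaneously. Given a fourth moment, the largest improvement attainable in all directions as $|\theta|\to\infty$ is found exactly.

*AMS subject classifications.* Primary 62C20; Secondary 62C15, 62E10, 62H12.

*Key words and phrases.* Minimax estimators, matrix loss, Pitman's estimator, characterization of normality.

**1. Introduction.** Berger (1975), extending work of Stein (1956) and Strawderman (1974), found minimax estimators of a location vector for two classes of densities of the form

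$$f((x-\theta)^t\Sigma^{-1}(x-\theta)).\tag{1.1}$$

One class consists of scale mixtures of normals, that is, of completely monotonic $f$. The other consists of bounded densities whose tails are not too light. The loss $(\delta-\theta)^tQ(\delta-\theta)$ is arbitrary, but $Q$ must be known, since it enters the estimator. For several observations Berger suggested applying the same estimators to Pitman's estimator. Later work has enlarged the classes of densities and estimators for a given $Q$; see Bock (1985) and Brandwein and Strawderman (1978, 1991, 2012).

This paper asks whether knowledge of $Q$ can be dispensed with. An estimator which is minimax for every $Q$ must be as good as Pitman's estimator for each scalar function $e^t\theta$ separately. Normal theory suggests that no gain is then possible. (See Brown (1975) on incompletely specified losses, and De Luca and Magnus (2021) on the risk matrix of shrinkage estimators.) Gains under matrix loss are known for a normal mean *matrix*, as in Matsuda and Strawderman (2022), but there each risk is still a sum over at least three coordinates.

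The closest earlier work concerns estimation of a fixed part of the parameter. It begins with conjectures of James and Stein (1961) and includes Portnoy (1975), Berger (1976) and Brown (1979). Brown (1990) improved the estimator of a regression intercept by using the randomness of an ancillary statistic, and a device of that kind is used below. In those papers the estimator is built for the particular quantity to be estimated. We know of no earlier result in which one estimator improves on Pitman's estimator of a location vector for all linear functions.

Section 3 shows that, for $p\ge3$, this is possible for *every nonnormal density in either of Berger's classes* as soon as there are two observations. It is impossible with one observation, under normality, or with any function of Pitman's estimator alone. The main step is a characterization of the normal law by the shape of the posterior covariance matrix.

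Section 4 gives a lower bound on the risk of all estimators, assuming a fourth moment. The improvement common to all directions is asymptotically at most $K/|\theta|^2$, for an explicit $K$, and every smaller constant can be attained.

Section 5 shows that the gain can be large. For two observations from a Student density with 3 degrees of freedom and $p=30$, a simple estimator lowers the risk for every $Q$ and every $\theta$, and lowers it by more than 42 percent at the origin.

**2. Preliminaries.** Write $B\succeq B'$ if $B-B'$ is nonnegative definite. Linear changes of variable preserve this ordering of risk matrices, so we take $\Sigma=I$. Thus $X_i=\theta+Z_i$, where the $Z_i$ are independent with density $f(|z|^2)$. *It is assumed throughout that $p\ge3$ and $E|Z_1|^2<\infty$.* The Euclidean norm of a matrix is $\|\cdot\|$, and $Dh$ is the Jacobian matrix of $h$.

Let $Y$ and $V$ be the mean and covariance matrix of the posterior density proportional to $\prod_i f(|X_i-\theta|^2)$. Then $Y$ is Pitman's estimator. Put $T=Y-\theta$ and $A=(X_2-X_1,\dots,X_n-X_1)$. The law of $(T,A)$ does not depend on $\theta$, and

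$$T=\bar Z-E[\bar Z\mid A],\qquad E[T\mid A]=0,\qquad E[TT^t\mid A]=V.$$

For orthogonal $O$, the pair $(OT,OVO^t)$ has the law of $(T,V)$. Define

$$v=p^{-1}\operatorname{tr}V,\qquad V_0=V-vI,\qquad \tau=Ev.$$

The risk matrix of $Y$ is $\tau I$. Every estimator can be written $\delta=Y+g(Y,A)$, and its improvement over $Y$ is

$$\Delta_\delta(\theta)=\tau I-E_\theta(\delta-\theta)(\delta-\theta)^t=-E[gT^t+Tg^t+gg^t],\qquad g=g(\theta+T,A).\tag{2.1}$$

Pitman's estimator is minimax for each $Q$ (Kiefer (1957)). Hence $\delta$ is minimax for every $Q$ if and only if $\Delta_\delta(\theta)\succeq0$ for all $\theta$. Such a $\delta$ will be called *matrix minimax*.

Some moment identities will be needed. Let $S$ be a square integrable random symmetric matrix of trace zero, whose law is invariant under $S\mapsto OSO^t$. Put $\gamma=ES_{12}^2$ and $\omega=ES_{11}^2$. An invariant tensor of order four is a combination of products of Kronecker symbols. Symmetry and $\operatorname{tr}S=0$ therefore give

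$$ES_{ij}S_{kl}=\gamma(I_{ik}I_{jl}+I_{il}I_{jk}-2I_{ij}I_{kl}/p),\qquad \omega=2(p-1)\gamma/p.$$

For a unit vector $\nu$ and $P=\nu\nu^t$, it follows that

$$E[(\nu^tS\nu)S]=\omega\Big(P-\frac{I-P}{p-1}\Big),\qquad ES^2=\frac{(p+2)\omega}{2}I,\qquad E[SPS]=\omega P+\gamma(I-P).\tag{2.2}$$

Also $E[uV_0]=0$ for any invariant scalar function $u$ of $V$ for which the expectation exists.

The following lemma is a form of the expansion used by Stein (1956) and Brown (1966). Because $T$ is spherically symmetric, two moments suffice. For a vector function $h(y,A)$ define

$$\mathcal Dh(y)=-E[(Dh)V+V(Dh)^t+hh^t].$$

LEMMA 1. *Let $h(y,A)$ be smooth in $y$, with $\|D^jh\|\le C(1+|y|)^{-1-j}$ for $j=0,1,2$ and a nonrandom $C$. Let $\delta_R=Y+R^{-1}h(Y/R,A)$. Then, as $R\to\infty$,*

$$\sup_\theta\,(R+|\theta|)^2\,\big\|\Delta_{\delta_R}(\theta)-R^{-2}\mathcal Dh(\theta/R)\big\|\to0.$$

PROOF. Let $R\ge1$, $\rho=R+|\theta|$ and $g(y)=R^{-1}h(y/R,A)$, so that $\|D^jg(y)\|\le C(R+|y|)^{-1-j}$. Below, $C$ may change from line to line. Since $E[T\mid A]=0$ and $E[TT^t\mid A]=V$, the norm in the statement is at most the expectation of

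$$2|T|\,|g(\theta+T)-g(\theta)-Dg(\theta)T|+\|gg^t(\theta+T)-gg^t(\theta)\|.$$

If $|T|\le\rho/2$, Taylor's theorem bounds this by $C(|T|^3+|T|)/\rho^3$. If $|T|>\rho/2$, it is at most $C|T|^2/\rho^2+C|T|/|\theta+T|$.

Given $|T|=t$, the variable $|\theta+T|$ has the law of $|te_1+|\theta|U|$, with $e_1$ the first coordinate vector and $U$ uniform on the unit sphere. Since $1/|x|$ is superharmonic, the conditional mean of $|T|/|\theta+T|$ is at most 1. The whole expectation is thus at most

$$C\rho^{-2}E\big[|T|^2\min(1,|T|/R)+|T|/R\big].$$

Dominated convergence completes the proof. □

**3. Estimators minimax for every quadratic loss.** Suppose $P(V_0\ne0)>0$. Choose $N$ so that $S=V_0\,1\{\|V\|\le N\}$ is not almost surely zero, and let $\omega=ES_{11}^2>0$. Consider the estimators

$$\delta=\Big(1-\frac{\varepsilon\, r}{R^2+|Y|^2}\Big)Y,\qquad r=\frac{\omega}{\tau}+\frac{Y^tSY}{R^2+|Y|^2}.\tag{3.1}$$

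THEOREM 1. *Assume $P(V_0\neq0)>0$ and $0<\varepsilon<2(p-2)/(1+\omega/\tau^2)$. There is a $c>0$ such that, for all sufficiently large $R$, the estimator (3.1) satisfies*

$$\Delta_\delta(\theta)\succeq c\,(R+|\theta|)^{-2}I\quad\text{for every }\theta.$$

COMMENT. The estimator shrinks more when the posterior is elongated in the direction of $Y$. For large $|\theta|$, and to first order in $\varepsilon$, the constant part of $r$ gains one unit of risk in each direction orthogonal to $\theta$ and loses one unit along $\theta$. The random part gains $p-1$ units along $\theta$ and loses only $1/(p-1)$ in each orthogonal direction. Both totals are positive exactly when $p\ge3$.

PROOF OF THEOREM 1. Put $q=1+|y|^2$, $s=|y|^2/q$, $y=|y|\nu$ and $P=\nu\nu^t$. The estimator is $\delta_R$ of Lemma 1 with $h=-\varepsilon(\omega/\tau+y^tSy/q)\,y/q$. This $h$ satisfies the bounds of that lemma because $S$ is bounded. Differentiation gives

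$$-\frac q\varepsilon Dh=\frac\omega\tau(I-2sP)+s\big[(\nu^tS\nu)(I-4sP)+2PS\big].$$

Now $EV=\tau I$, $E[vS]=0$, and $V=vI+S$ wherever $S\ne0$. Hence (2.2) yields

$$-\frac q\varepsilon E[(Dh)V]=\omega\big(1+(p+1)s-4s^2\big)P+\omega\Big(1-\frac s{p-1}\Big)(I-P).$$

Also

$$q\,E[hh^t]=\varepsilon^2s(\omega^2/\tau^2+s^2\omega)P\preceq\varepsilon^2s\,\omega(1+\omega/\tau^2)P.$$

Since $1+(p+1)s-4s^2=(1-s)(1+4s)+(p-2)s$, it follows that

$$\frac{q\,\mathcal Dh}{\varepsilon\omega}\succeq\Big[2(1-s)(1+4s)+s\Big(2(p-2)-\varepsilon\big(1+\tfrac{\omega}{\tau^2}\big)\Big)\Big]P+2\Big(1-\frac{s}{p-1}\Big)(I-P).$$

Both coefficients are continuous and positive on $0\le s\le1$. Lemma 1 gives the result. □

It remains to decide when $V_0$ vanishes. For $n\ge3$ the equation $V_0=0$ is quadratic in the posterior. The proof below uses the geometry of triangles to deduce a linear equation from it. That equation is solved with characteristic functions, in the manner of Kagan, Linnik and Rao (1965).

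THEOREM 2. *Let $n\ge2$, and assume one of the following:*

(i) *$n=2$;*

(ii) *$f$ is a scale mixture of normal densities;*

(iii) *$f$ is bounded.*

*If $V$ is almost surely a multiple of $I$, then the density is normal.*

PROOF. Let $\phi$ be the characteristic function of $Z_1$. It is radial and twice continuously differentiable, so $\nabla\log\phi(\xi)=-k(|\xi|)\xi$ for small $\xi\neq0$. To prove normality it suffices to show that $k$ is constant near 0. Indeed $\phi$ then agrees near 0 with a normal characteristic function, and a normal law is determined by its moments.

*Case* (i). The map $(Z_1,Z_2)\mapsto(-Z_2,-Z_1)$ preserves the joint law and fixes $A$. Hence $E[\bar Z\mid A]=0$ and $T=\bar Z$. Since $V_{12}=0$,

$$0=2E\big[T_1T_2\,e^{i\xi^t(Z_1-Z_2)}\big]=\partial_1\phi\,\partial_2\phi-\phi\,\partial_1\partial_2\phi.$$

Thus $\partial_1\partial_2\log\phi=0$ near 0, and $k$ is constant there.

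In the other two cases consider the integrals

$$\int \psi(\theta)\prod_i f(|x_i-\theta|^2)\,d\theta,\qquad \psi\text{ a polynomial of degree at most }2.\tag{3.2}$$

If $f$ is bounded, they are continuous in $(x_1,\dots,x_n)$. To see this, substitute $\theta=x_1+z$. Translates of an integrable function are continuous in measure, and the integrand is locally dominated by a multiple of $(1+|z|^2)f(|z|^2)$. In case (ii) the integrals are continuous wherever the $x_i$ are distinct. For this, divide the range of $\theta$ into regions on each of which all factors but one are bounded, and argue in the same way.

The integral with $\psi=1$ is the density of $A$. It follows that $V_0=0$ at *every* one of these continuity points at which that integral is positive.

*Case* (ii). Let $\lambda_i$ be the random precision of $Z_i$, and let $\Lambda=\sum\lambda_i$. Given the data and the $\lambda_i$, the posterior is normal with mean $\sum\lambda_ix_i/\Lambda$ and covariance $I/\Lambda$. Take $x_i=a_ie_1$ with distinct $a_i$. Then

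$$V=E[\Lambda^{-1}\mid x]\,I+\operatorname{Var}\Big(\sum\lambda_ia_i/\Lambda\,\Big|\,x\Big)e_1e_1^t,$$

so the variance on the right is zero. The posterior and prior laws of $(\lambda_1,\dots,\lambda_n)$ have the same null sets, and the permitted vectors $(a_i)$ span $\mathbb R^n$. Hence each $\lambda_i/\Lambda$ is almost surely constant, and by symmetry equals $1/n$. The independent variables $\lambda_1,\lambda_2$ are then equal, so the mixing law is degenerate.

*Case* (iii). We may assume $n\ge3$. Let $f_1(z)=f_2(z)=f(|z|^2)$, and let $f_3$ be the probability density proportional to $f_1^{\,n-2}$. Set $x_3=\dots=x_n$, and put

$$L=\int\prod_{j=1}^3f_j(x_j-\theta)\,d\theta.$$

Where $L>0$, the posterior has a mean $m$ and a covariance matrix $vI$ with $v>0$. Let $W=Lv$ there, and $W=0$ elsewhere.

Up to congruence, a nondegenerate triangle $(x_1,x_2,x_3)$ is described by

$$d=(d_1,d_2,d_3)=(|x_2-x_3|^2,\ |x_1-x_3|^2,\ |x_1-x_2|^2).$$

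These $d$ form an open convex cone $\mathcal C$, a linear image of the cone of positive definite $2\times2$ matrices. By reflection symmetry $m$ lies in the plane of the triangle, so

$$m=\sum\alpha_jx_j,\qquad\sum\alpha_j=1.$$

The quantities $L$, $W$ and $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ depend only on $d$. They are continuous on the open set $\mathcal U=\{d\in\mathcal C:L>0\}$. For $i\ne j$,

$$0\le pW\le\int|\theta-x_i|^2\prod_{l}f_l(x_l-\theta)\,d\theta\le C\int|z|^2f_i(z)f_j(z+x_i-x_j)\,dz.$$

The first integral is continuous and vanishes off $\mathcal U$, so $W$ is continuous on all of $\mathcal C$. The second shows that

$$W(d)\to0\quad\text{as }|d|\to\infty.\tag{3.3}$$

The next three steps prove that $\alpha_1=\alpha_2$ on $\mathcal U$.

*Step 1.* Given $d\in\mathcal U$, define

$$u_1=(0,\alpha_2,-\alpha_3),\qquad u_2=(-\alpha_1,0,\alpha_3),\qquad u_3=(\alpha_1,-\alpha_2,0).$$

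We claim that $W$ and $\alpha$ are constant on each chord $\mathcal C\cap(d+\mathbb Ru_i)$. The three cases are alike, so take $i=1$.

Fix $x_2,x_3$, let $x_1$ vary in $\mathbb R^p$, and put $\pi(\theta)=f_2(x_2-\theta)f_3(x_3-\theta)$. As in Berger (1975), introduce $F(z)=\frac12\int_{|z|^2}^\infty f(s)\,ds$. This function is bounded and has weak gradient $-zf_1(z)$. Define

$$M(x_1)=\int F(x_1-\theta)\pi(\theta)\,d\theta,\qquad G(x_1)=\int\theta\,F(x_1-\theta)\pi(\theta)\,d\theta.$$

Their weak derivatives are combinations of the continuous integrals (3.2), so $M$ and $G$ are $C^1$. Where $L>0$,

$$\nabla M=L(m-x_1),\qquad DG=L\big[vI+m(m-x_1)^t\big]=WI+m(\nabla M)^t.\tag{3.4}$$

By reflection symmetry $G=\sum g_jx_j$ with $\sum g_j=M$. The $g_j$ are $C^1$ functions of $x_1$ as long as the triangle is nondegenerate. Put $r_j=\nabla g_j-\alpha_j\nabla M$, so that $\sum r_j=0$. Differentiating $G=\sum g_jx_j$ and comparing with (3.4) gives

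$$(W-g_1)I=(x_1-x_3)r_1^t+(x_2-x_3)r_2^t.$$

The right side has rank at most $2<p$, so both sides vanish. Therefore

$$g_1=W,\qquad\nabla g_j=\alpha_j\nabla M\quad(j=1,2,3).\tag{3.5}$$

Now confine $x_1$ to a half-plane bounded by the line through $x_2$ and $x_3$. There $(d_2,d_3)$ are smooth coordinates, and by (3.4)

$$\nabla M=-\tfrac12L\,(\alpha_3\nabla d_2+\alpha_2\nabla d_3).$$

If $u_1=0$ the claim is empty. Otherwise $\nabla M\ne0$, and $M$ can be taken as one of two $C^1$ local coordinates. By (3.5), each $g_j$ is locally a function of $M$ alone, and $\alpha_j$ is its derivative. Thus $W$ and $\alpha$ are locally constant on the level curve of $M$. In the $d$ coordinates this curve has tangent $u_1$, which is then constant, so the curve is a segment.

The set of points of the chord at which $(W,\alpha)$ has its initial value is therefore open in the chord. It is also closed, since $W$ is continuous and $W>0$ only on $\mathcal U$. This proves the claim.

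*Step 2.* Suppose at least two of the $\alpha_j$ are nonzero at $d^0\in\mathcal U$. Then $u_1\times u_2=(\alpha_2\alpha_3,\alpha_1\alpha_3,\alpha_1\alpha_2)\ne0$. Let $H$ be the plane through $d^0$ parallel to $u_1$ and $u_2$. Every point of the relatively open convex set $H\cap\mathcal C$ can be reached from $d^0$ by finitely many segments in that set parallel to $u_1$ or $u_2$. By Step 1, $W$ and $\alpha$ are constant on $H\cap\mathcal C$. By (3.3), this set is bounded.

In particular $0\notin H$, so $H=\{\ell=1\}$ for a linear form $\ell$. If $\ell(d')=0$ for some $d'\in\mathcal C$, then $H\cap\mathcal C$ would contain the ray $d^0+td'$, $t\ge0$. Hence $\ell>0$ on $\mathcal C$, and $H$ contains a positive multiple of $(1,1,1)$. For an equilateral triangle $\alpha_1=\alpha_2$, because $f_1=f_2$. So $\alpha_1=\alpha_2$ at $d^0$.

*Step 3.* By Step 2, $\alpha_1\ne\alpha_2$ is possible only if $\alpha=(1,0,0)$ or $(0,1,0)$. Thus $\alpha_1-\alpha_2$ takes only the values $0,\pm1$, and is constant on each component of $\mathcal U$.

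Suppose $\alpha=(1,0,0)$ on a component $\mathcal U_1$. There $\nabla M=0$, so by (3.5) $W$ has zero derivative in $d_2$ and $d_3$. By Step 1 it is also constant in the direction $u_3=(1,0,0)$. Thus $W$ is a positive constant on $\mathcal U_1$. It follows that $\mathcal U_1$ is closed in $\mathcal C$, and so equals $\mathcal C$. This contradicts (3.3). The case $(0,1,0)$ is symmetric. Hence $\alpha_1=\alpha_2$ on $\mathcal U$.

*Step 4.* Write $a\wedge b=ab^t-ba^t$. We have shown that $(m-x_3)\wedge(x_1+x_2-2x_3)=0$ for almost all triples with $L>0$. Let $Z_1',Z_2',Z_3'$ be independent with densities $f_1,f_2,f_3$. Given that their differences equal those of the $x_j$, the mean of $Z_3'$ is $x_3-m$. Therefore

$$E\big[Z_3'\wedge(Z_1'+Z_2')\mid Z_1'-Z_3',\,Z_2'-Z_3'\big]=0.$$

Multiply by $\exp[i\xi^t(Z_1'-Z_3')+i\eta^t(Z_2'-Z_3')]$ and take expectations. If $\phi_3$ is the characteristic function of $f_3$, the result for small $\xi,\eta$ is

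$$\nabla\phi_3(\xi+\eta)\wedge\big(k(|\xi|)\xi+k(|\eta|)\eta\big)=0.$$

For small $\zeta\neq0$ the vector $\nabla\phi_3(\zeta)$ is a nonzero multiple of $\zeta$, since $f_3$ is radial with positive finite variance. Hence $(k(|\xi|)-k(|\eta|))\,\xi\wedge\eta=0$. Taking $\xi\perp\eta$ shows that $k$ is constant near 0. □

The next theorem shows that the use of $A$ in (3.1) cannot be avoided.

THEOREM 3. *A matrix minimax estimator which depends on $Y$ alone equals $Y$ almost surely. If $n=1$, or if the density is normal, then $Y$ is the only matrix minimax estimator.*

PROOF. Let $g(Y)$ be the first coordinate of $\delta-Y$, and let $u(\theta)=Eg^2(\theta+T)$. Since $E(T_1+g(\theta+T))^2\le\tau$, we have $u\le4\tau$ and

$$u(\theta)+2E[T_1g(\theta+T)]\le0.\tag{3.6}$$

Integrating $u$ over balls of a large fixed radius shows that the integrals of $g^2$ over unit balls are bounded. The convolution of $g$ with a smooth compactly supported probability density is therefore bounded and Lipschitz. By Jensen's inequality it also satisfies (3.6). If all such convolutions vanish, then $g=0$ almost everywhere. So we may assume that $g$ is bounded and Lipschitz.

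Put $T^*=T-T_1e_1$ and

$$B(\theta)=E\Big[T_1\int_0^{T_1}g(\theta+T^*+se_1)\,ds\Big].$$

This function is bounded. Since $E[T_1\mid T^*]=0$, its derivative in $\theta_1$ is $E[T_1g(\theta+T)]$. Thus $u\le-2\partial_1B$, and for each $\theta$

$$E\int g^2(\theta+T^*+se_1)\,ds=\int u(\theta+se_1)\,ds<\infty.$$

As $g$ is Lipschitz, $g(\theta+T^*+se_1)\to0$ almost surely when $s\to\pm\infty$. By dominated convergence $B(\theta+se_1)\to0$ at both ends of the line. Hence $\int u(\theta+se_1)\,ds=0$ for every $\theta$, and $\int g^2=\int u=0$. The other coordinates are treated alike.

If $n=1$, then $Y=X_1$ and nothing more is needed. In the normal case $Y$ is sufficient. If $\delta$ is matrix minimax, so is $E[\delta\mid Y]$, which must equal $Y$. Then $\Delta_\delta=-E\operatorname{Cov}(\delta\mid Y)$, forcing $\delta=Y$. □

Theorems 1, 2 and 3 combine as follows.

COROLLARY. *Let $p\ge3$, let the variance be finite, and let $f$ be bounded or completely monotonic. If $n\ge2$ and the density is not normal, there is an estimator with $\Delta_\delta(\theta)$ positive definite for every $\theta$. In all other cases $Y$ is the only matrix minimax estimator.*

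By Theorem 2 of Berger (1975), the completely monotonic $f$ are the normal mixtures. By his Theorem 4, the densities of his Theorem 3 are bounded off a null set. So both of his classes are covered, as are bounded densities with lighter tails or compact support.

EXAMPLE 1. Let $n=2$ and $f(s)\propto se^{-s/2}$. Put $\tilde X=(X_1-X_2)/2$ and $u=|\tilde X|^2$. Given $A$, the density of $T$ is proportional to $[(|t|^2+u)^2-4(\tilde X^tt)^2]e^{-|t|^2}$. The normal moment formulas give

$$V_0=-\frac{2\,(\tilde X\tilde X^t-uI/p)}{u^2+(p-2)u+p(p+2)/4}.$$

Here $V$ is bounded, so (3.1) may be used with $Y=\bar X$ and $S=V_0$.

**4. The largest possible improvement.** Assume in this section that $E|T|^4<\infty$, which is true if $E|Z_1|^4<\infty$. Let $\mu=Ev^2$, and let $\gamma$ and $\omega$ be the constants of (2.2) for $S=V_0$. For $0<a<1$ put $b=(1-a)/(p-1)$, and define

$$J(a)=(2a-1)^2\Big[\frac\mu a+\frac{(p-1)\gamma}b\Big]+\frac{\omega\,((p-1)a-b)^2}a,\qquad K=\inf_{0<a<1}J(a).\tag{4.1}$$

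THEOREM 4. *Assume $E|T|^4<\infty$, and let $\lambda_{\min}$ denote the smallest eigenvalue.*

(a) *No estimator satisfies $\liminf_{|\theta|\to\infty}|\theta|^2\lambda_{\min}(\Delta_\delta(\theta))>K$.*

(b) *If $0<k<K$, there are an estimator $\delta$ and an $R>0$ such that $\Delta_\delta(\theta)\succeq k(R+|\theta|)^{-2}I$ for every $\theta$.*

COMMENT. Note that

$$K\le J(\tfrac12)=\frac{p(p-2)^2}{p-1}\,\gamma.$$

If $\gamma>0$, then $J$ is positive and tends to infinity at both endpoints, so $K>0$. Thus the departure of $V$ from a multiple of $I$, which was used to build (3.1), also limits the gain of every other estimator.

PROOF OF THEOREM 4. (a) Suppose $\Delta_\delta(\theta)\succeq k|\theta|^{-2}I$ for all large $|\theta|$, where $k>0$. Fix $a$. We show that $k\le J(a)$ by a Bayes argument in which the loss matrix varies with $\theta$.

For $x=|x|\nu$ put $P=\nu\nu^t$ and $B=aP+b(I-P)$, so that $\operatorname{tr}B=1$. Let $\chi\ge0$ be a nonzero smooth function on $\mathbb R$ with compact support, and define

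$$\Psi(x)=\chi(\log|x|)\,|x|^{1-p/2}B^{1/2},\qquad\Pi=\Psi^2.$$

Then $\Psi$ is smooth, with compact support not containing 0. Also $\Pi\succeq c_0\|\Psi\|^2I$, where $c_0=\min(a,b)$. For $\varepsilon>0$ let

$$m_\varepsilon(x)=\varepsilon^{-1}E[\Pi(x-\varepsilon T)T\mid A],\qquad N_\varepsilon(x)=E[\Pi(x-\varepsilon T)\mid A],\qquad \rho_\varepsilon=m_\varepsilon^tN_\varepsilon^{-1}m_\varepsilon.$$

If $N_\varepsilon$ is singular, then $N_\varepsilon=0$ and $m_\varepsilon=0$, and we set $\rho_\varepsilon=0$.

For small $\varepsilon$, the risk of $\delta$ is bounded on the support of $\Pi(\varepsilon\theta)$, so Fubini's theorem applies to (2.1). Substituting $y=\theta+T$, conditioning on $A$, and completing the square in $g=g(y,A)$ gives

$$\begin{aligned}k\int\frac{\operatorname{tr}\Pi(x)}{|x|^2}\,dx&\le\varepsilon^{p-2}\int\operatorname{tr}[\Pi(\varepsilon\theta)\Delta_\delta(\theta)]\,d\theta\\&=\varepsilon^{p-2}\int E\big[-2\varepsilon g^tm_\varepsilon(\varepsilon y)-g^tN_\varepsilon(\varepsilon y)g\big]dy\ \le\ \int E\rho_\varepsilon(x)\,dx.\end{aligned}\tag{4.2}$$

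To pass to the limit we use the square root of the prior, as in James and Stein (1961) and Brown and Hwang (1982). Given $A$, let $T'$ be an independent copy of $T$. Write $\Psi_1=\Psi(x-\varepsilon T)$ and $\Psi_2=\Psi(x-\varepsilon T')$. Then

$$m_\varepsilon=\varepsilon^{-1}E[(\Psi_1^2-\Psi_2^2)T\mid A],\qquad\|\Psi_1^2-\Psi_2^2\|\le(\|\Psi_1\|+\|\Psi_2\|)\,\|\Psi_1-\Psi_2\|.$$

By the Cauchy–Schwarz inequality,

$$\rho_\varepsilon\le4H_\varepsilon/c_0,\qquad\text{where }H_\varepsilon=\varepsilon^{-2}E\big[|T|^2\|\Psi_1-\Psi_2\|^2\mid A\big].$$

As $\varepsilon\to0$, $H_\varepsilon$ converges pointwise to $H_0=E[|T|^2\|\partial_{T-T'}\Psi(x)\|^2\mid A]$, where $\partial_z$ is the derivative along $z$. Writing $\Psi_1-\Psi_2$ as an integral along a segment and using Jensen's inequality shows that $\int EH_\varepsilon\,dx\le\int EH_0\,dx$. The last integral is finite because $E|T|^4<\infty$.

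Where $\Psi(x)=0$, its derivative also vanishes, so $\rho_\varepsilon\to0$. Elsewhere $N_\varepsilon\to\Pi$, and the $i$th coordinate of $-m_\varepsilon$ tends to $\sum_{j,l}V_{jl}\,\partial_l\Pi_{ij}$. Differentiating

$$\Pi=\chi^2\big[b|x|^{2-p}I+(a-b)|x|^{-p}xx^t\big]$$

shows that this limit vector is $|x|^{1-p}(\chi^2w+2\chi\chi'BV\nu)$, where

$$w=\big[(2a-1)v-((p-1)a-b)\,\nu^tV_0\nu\big]\nu+(2a-1)(I-P)V_0\nu.$$

By (2.2), $E|B^{-1/2}w|^2=J(a)$.

Apply Fatou's lemma to $4H_\varepsilon/c_0-\rho_\varepsilon$, and pass to polar coordinates with $s=\log|x|$. The expectations do not depend on $\nu$, so (4.2) becomes

$$k\int\chi^2\,ds\le\int E\big|B^{-1/2}(\chi w+2\chi'BV\nu)\big|^2ds.$$

Replace $\chi(s)$ by $\chi(s/t)$, divide by $t$, and let $t\to\infty$. The terms containing $\chi'$ disappear, leaving $k\le J(a)$.

(b) Here $\gamma>0$. With $y=|y|\nu$, consider

$$h(y,A)=|y|^{-1}\big[c_1v\,\nu+c_2(\nu^tV_0\nu)\nu+c_3(I-P)V_0\nu\big].$$

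By (2.2), the coefficients of $c_1,c_2,c_3$ in $|y|^2E[(Dh)V]$ are respectively

$$\mu(I-2P),\qquad\omega\Big((p-1)P-\frac{I-P}{p-1}\Big),\qquad(p-1)\gamma(I-2P).$$

Hence $|y|^2\mathcal Dh=\beta_1P+\beta_2(I-P)$, where

$$\begin{aligned}\beta_1&=2c_1\mu-2(p-1)c_2\omega+2(p-1)c_3\gamma-c_1^2\mu-c_2^2\omega,\\ \beta_2&=-2c_1\mu+2c_2\omega/(p-1)-2(p-1)c_3\gamma-c_3^2\gamma.\end{aligned}$$

For fixed $a$, the maximum of $a\beta_1+(1-a)\beta_2$ over $(c_1,c_2,c_3)$ is $J(a)$. It is attained at

$$c_1=\frac{2a-1}a,\qquad c_2=-\frac{(p-1)a-b}a,\qquad c_3=\frac{2a-1}b.$$

Since the derivatives in the $c_i$ vanish there, $J'(a)=\beta_1-\beta_2$. Choose $a$ to minimize $J$. Then $\beta_1=\beta_2=K$.

It remains to make $h$ bounded and smooth. Fix $k<k'<K$, and replace $V$ by $V1\{\|V\|\le N\}$ in the definition of $h$. This replaces $\mu,\gamma,\omega$ by the corresponding truncated moments. So, for large $N$, $\mathcal Dh\succeq k'|y|^{-2}I$.

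Let $\tilde h$ be the convolution of $h$ in $y$ with a smooth probability density $\varphi$ supported in the unit ball. It satisfies the bounds of Lemma 1. Since $p\ge3$, both $Dh$ and $hh^t$ are locally integrable, and $Dh$ is the weak derivative of $h$. By Jensen's inequality,

$$\mathcal D\tilde h\succeq(\mathcal Dh)*\varphi\succeq k'(1+|y|)^{-2}I.$$

Lemma 1 now gives (b). □

**5. Two observations from a normal mixture.** Theorems 1 and 4 leave the constant $R$ unspecified. This section gives an estimator with explicit constants. Let $n=2$, and suppose that, given $\sigma_i$, the error $Z_i$ is $N(0,\sigma_i^2I)$. Then $Y=\bar X$. Put

$$s=\frac{\sigma_1^2+\sigma_2^2}4,\qquad w=\frac{\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2}\le s.$$

Thus $\tau=Es$, while $Ew$ is the variance per coordinate of the best weighted mean when the $\sigma_i$ are known.

Let $U=(X_1-X_2)/|X_1-X_2|$, and write $x_\perp=x-(U^tx)U$. Then $Y_\perp$ is the point nearest the origin on the line through the two observations. For $a>0$ define

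$$\delta=(1-k)Y+kY_\perp,\qquad k=\frac a{a+|Y_\perp|^2}.\tag{5.1}$$

THEOREM 5. *For two observations from a normal scale mixture with finite variance and $p\ge7$, the estimator (5.1) satisfies*

$$\Delta_\delta(\theta)\succeq\frac{\kappa a}{a+|\theta|^2}I,\qquad\text{where }\ \kappa=E\Big[\frac{a(s-w)}{a+pw}\Big]-\frac{3a}{(p-3)(p-5)}-\frac{4Ew}{p-5}.$$

*In particular, it is matrix minimax if $\kappa\ge0$.*

PROOF. The vector $U$ is uniform on the sphere and independent of $\sigma=(\sigma_1,\sigma_2)$. Given $\sigma$, regress $T$ on $Z_1-Z_2$; the residual is $N(0,wI)$. It follows that, given $(\sigma,U)$, the variables $\xi=U^tT$ and $T_\perp$ are independent, $T_\perp$ is $N(0,w(I-UU^t))$, and $\xi^2$ has mean $p(s-w)+w$. By exchangeability of $\sigma_1$ and $\sigma_2$, the law of $\xi$ given $(U,T_\perp)$ is symmetric.

Fix a unit vector $e$, and put $c=e^tU$ and $z=U^t\theta$. Then $e^t(\delta-\theta)=c\xi+e^tT_\perp-kc(z+\xi)$. Expand the square and discard the terms odd in $\xi$. A normal integration by parts in $T_\perp$ gives

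$$e^t\Delta_\delta(\theta)e=E[(2k-k^2)c^2\xi^2]-E[k^2c^2z^2]-\frac4aE[w\,k^2cz\,e^tY_\perp].\tag{5.2}$$

Let $k_0=a/(a+|\theta|^2)$. By Jensen's inequality,

$$E[k\mid\sigma,U]\ge\frac a{a+|\theta|^2+pw}\ge\frac{k_0a}{a+pw}.$$

Since $2k-k^2\ge k$ and $Ec^2=1/p$, the first term of (5.2) is at least $k_0E[a(s-w)/(a+pw)]$.

The other two terms vanish if $\theta=0$. Otherwise let $t=z/|\theta|$. The function $(a+|y|^2)^{-2}$ is superharmonic in dimension $p-1\ge6$, so

$$E[k^2\mid\sigma,U]\le\Big(\frac a{a+|\theta_\perp|^2}\Big)^2\le\frac{k_0^2}{(1-t^2)^2}.\tag{5.3}$$

The variable $\zeta=t^2/(1-t^2)$ is distributed as a ratio $\chi_1^2/\chi_{p-1}^2$ of independent chi-squares. Hence $E\zeta=1/(p-3)$ and $E\zeta^2=3/((p-3)(p-5))$. Moreover, for $\psi\ge0$ the matrix $E[\psi(t^2)UU^t]$ has eigenvalues $E[t^2\psi]$ and $E[(1-t^2)\psi]/(p-1)$. These facts give

$$E\frac{c^2t^2}{(1-t^2)^2}\le\frac3{(p-3)(p-5)},\qquad E\frac{c^2}{1-t^2}\le\frac1{p-3},\qquad E\frac{t^2}{(1-t^2)^2}=\frac{p-2}{(p-3)(p-5)}.$$

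Since $k_0|\theta|^2\le a$, (5.3) and the first bound show that $E[k^2c^2z^2]\le3ak_0/((p-3)(p-5))$.

For the last term of (5.2), use $k^2|Y_\perp|\le a^{1/2}k^{3/2}$. By (5.3), the conditional mean of $k^{3/2}$ is at most $k_0^{3/2}(1-t^2)^{-3/2}$. By the Cauchy–Schwarz inequality, the term is therefore at most, in absolute value,

$$4k_0\,Ew\;E\frac{|ct|}{(1-t^2)^{3/2}}\le4k_0\,Ew\Big(\frac{p-2}{(p-3)^2(p-5)}\Big)^{1/2}\le\frac{4k_0\,Ew}{p-5}.$$

Combining the three bounds proves the theorem. □

EXAMPLE 2. Take the Student density with 3 degrees of freedom, $p=30$ and $a=60$. Up to scale, this is one of the densities in Example 3 of Section 3 of Berger (1975). Here $\sigma_i^{-2}$ is distributed as $\chi_3^2/3$, and $1/w$ as $\chi_6^2/3$. Thus $\tau=3/2$, $Ew=3/4$ and $Ew^2=9/8$. The ratio $s/w$ is independent of $w$ and has mean 2. By Jensen's inequality,

$$E\frac{a(s-w)}{a+pw}=E\frac1{w^{-1}+\frac12}\ge\frac25.$$

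Hence $\kappa\ge\frac25-\frac4{15}-\frac3{25}>0$, and (5.1) improves on $\bar X$ for every $Q$ and $\theta$.

At $\theta=0$ only the first term of (5.2) remains. Since $2k-k^2\ge1-|T_\perp|^2/(4a)$,

$$\Delta_\delta(0)\succeq\frac{31}{30}\Big(\frac34-\frac{29}{240}\cdot\frac98\Big)I\succeq0.423\,\tau I.$$

The mean squared error of every nonzero linear function is reduced there by more than 42 percent.

EXAMPLE 3. Fix a nondegenerate mixing law with $E\sigma_1^2<\infty$. Let $p\to\infty$, with $a/p\to\infty$ and $a/p^2\to0$. Then $\kappa\to\tau-Ew>0$. So (5.1) is matrix minimax for large $p$, and its risk matrix is at most $(Ew+o(1))I$ when $|\theta|^2=o(a)$. In that region it does asymptotically as well as the weighted mean based on the unobserved $\sigma_i$.

For the Student density with $m>2$ degrees of freedom, $Ew/\tau=(m-2)/(m-1)$. With $m$ near 2 and $p$ large, a matrix minimax estimator thus removes nearly all of the risk near the origin, for all $Q$ at once.

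Sections 3 and 5 are complementary. Section 3 covers every $p\ge3$ and $n\ge2$, but its constant $R$ is not explicit. Section 5 gives numerical guarantees, but only for two observations from a normal mixture in fairly high dimension. One case is not classified here, that of $n\ge3$ with an unbounded $f$ which is not a normal mixture. Theorem 1 still applies to such a density whenever $V_0$ is not almost surely zero.
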